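# The price of bandwidth selection in guided density and hazard estimation with censored data: Gaussian decay and a change of sign

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parametric guide is meant to help when it is good and to cost nothing when it is bad, even in comparison with the optimally tuned kernel estimator. We study how far a data-driven estimator can keep this promise under independent right censoring. The density is bounded but need not be smooth, and the loss is integrated squared error on a compact interval within the follow-up period. The bandwidths $h\ge(\log n)^2/n$ form a grid whose values $h^{-1/2}$ are spaced by $s$. For fixed guides and large $s$, a tuning-free estimator attains the risk of the best bandwidth up to $n^{-1}e^{-cs^2}+n^{-10}$. Once $s\ge C\sqrt{\log n}$ and $n$ is large, a corrected version has strictly smaller risk than the classical estimator with the best grid bandwidth in hindsight. It also matches any fit from a regular parametric guide up to $O(n^{-3})$. For regular probability kernels with nonnegative Fourier transform, such as the Gaussian, the exponent $s^2$ and the threshold $\sqrt{\log n}$ are optimal up to constants. For the Epanechnikov kernel no grid is needed.

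**Key Words:** Admissibility; Aggregation; Cross-validation; Kaplan–Meier estimator; Oracle inequality; Right censoring.

## 1 Introduction

The density and hazard function of a censored lifetime are commonly estimated by smoothing the Kaplan–Meier or Nelson–Aalen estimator (Blum and Susarla, 1980; Ramlau-Hansen, 1983). Hjort and Glad (1995) proposed, for complete data, to smooth only a correction to a parametric fit. Talamakrouni, Van Keilegom and El Ghouch (2016) brought this parametrically guided kernel (PGK) estimator to censored data. They proved that it has the asymptotic variance of the traditional kernel (TK) estimator and a bias that depends on the guide.

The purpose of a guide is to obtain parametric accuracy when the model is right without losing to the TK estimator when it is wrong. The PGK estimator carries no such guarantee. In two cases in Table 1 of Talamakrouni *et al.* (2016), its pointwise mean squared error is about five and seven times that of the TK estimator. Moreover, that comparison gives each method its optimal bandwidth, which is unknown in practice. This paper asks whether a single estimator can be as good as the parametric fit and never worse, in integrated error, than the optimally tuned TK estimator.

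The known results leave a margin. Cross-validation is asymptotically optimal (Stone, 1984), also under censoring (Marron and Padgett, 1987; Patil, 1993). Finite sample oracle inequalities were obtained by Dalelane (2005), Rigollet and Tsybakov (2007), Goldenshluger and Lepski (2011) and Lerasle *et al.* (2016), and for censored data by Brunel and Comte (2005) and Guilloux *et al.* (2016). Each has a leading factor above one or a positive remainder. For $M$ fixed densities the optimal remainder is of order $(\log M)/n$ (Bellec, 2017). For ordered linear smoothers in Gaussian regression, Bellec and Yang (2020) reduced it to order $1/n$.

We show that the remainder can be much smaller than $1/n$, and even negative. It is governed by the spacing $s$ of the bandwidths on the scale $h^{-1/2}$. Let $\mathcal R_n(s)$ be the minimax excess risk over the best bandwidth of the regular grid with spacing $s$. For the Gaussian kernel, among others, and the class of bounded densities in Corollary 3.1, we prove for large $n$ that
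$$e^{-Cs^2}\le n\mathcal R_n(s)\le e^{-cs^2}\quad\text{if } C_0\le s\le c_0\sqrt{\log n},\qquad \mathcal R_n(s)<0\quad\text{if } s\ge C_0\sqrt{\log n}.$$
In the second regime one estimator beats every rule for selecting a TK bandwidth from the grid, including rules that know the true curve. The parametric fit is the grid point $h=\infty$, and its efficiency is retained.

These grids are fine. Near $h=n^{-1/5}$, neighbouring bandwidths have ratio $1+O(sn^{-1/10})$, and $n^{-1/10}$ is the relative accuracy with which the loss-minimizing bandwidth can be estimated (Hall and Marron, 1991). At a fixed smooth density, asymptotic improvements of the TK estimator are familiar from higher order kernels. Our inequalities hold simultaneously over a class with no smoothness restriction.

The construction has two parts. The first averages two candidates. This use of convexity comes from Audibert (2007) and Lecué and Mendelson (2009), and the rule is close to the midpoint estimator of Kanade *et al.* (2022). The second part handles samples in which one bandwidth wins clearly. In a Gaussian mean model, a symmetric linear smoother with eigenvalues in $[0,1)$ is admissible (Cohen, 1966). We therefore use an identity in the spirit of Stein (1981) whose positive term is a third moment of the counting process. West (1991) noted a related conflict between kernel estimators and Bayesian prediction.

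Section 2 defines the estimators and Section 3 states the results. Section 4 concludes, and all proofs are given in the Appendix.

## 2 Methodology

Let $T\ge0$ have density $f$, distribution function $F=1-S$, hazard $\lambda$ and cumulative hazard $\Lambda$. Let $T^c\ge0$ be an independent censoring time with distribution $G$. We observe $n$ independent copies $(X_i,\delta_i)$ of $X=\min(T,T^c)$ and $\delta=1\{T\le T^c\}$. Write $\widehat F=1-\widehat S$ and $\widehat\Lambda$ for the Kaplan–Meier and Nelson–Aalen estimators. We treat both estimation problems at once by setting
$$(\alpha,A,\widehat A)=(f,F,\widehat F)\qquad\text{or}\qquad(\alpha,A,\widehat A)=(\lambda,\Lambda,\widehat\Lambda).$$
Let $W_i$ be the jump of $\widehat A$ at $X_i$, and write $\widehat A(u)=\int u\,d\widehat A$, and similarly $A(u)$.

Fix compact intervals $I\subset J=[\tau_0,\tau]$, where $\tau_0\ge0$. With $\|\cdot\|$ the norm of $L^2(I)$, put $\mathrm{ISE}(d)=\|d-\alpha\|^2$ and $\mathrm{MISE}(d)=E\,\mathrm{ISE}(d)$. For a kernel $K$, let $K_h=h^{-1}K(\cdot/h)$. To each $h$ in a set $\mathcal H\subset(0,\infty]$ attach a guide $g_h$, and define
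$$\widehat\alpha_h(t)=\int_JK_h(t-y)\frac{g_h(t)}{g_h(y)}\,d\widehat A(y)\quad(h<\infty),\qquad\widehat\alpha_\infty=g_\infty.\tag{2.1}$$
A constant guide gives the TK estimator. For the density, (2.1) is the PGK estimator computed from the jumps in $J$. For the hazard it is a guided Ramlau-Hansen estimator.

Each candidate (2.1) has the form $d(t)=d_0(t)+\int k(t,y)\,d\widehat A(y)$, with $k=0$ outside $I\times J$. Its cross-validation score is
$$\mathrm{CV}(d)=\|d\|^2-2\int_Id_0\,d\widehat A-2\sum_{i\ne j}k(X_i,X_j)W_iW_j .$$
Let $d_1$ minimize this score. Let $d_2$ be the candidate farthest from $d_1$ among those that satisfy
$$\mathrm{CV}(d)-\mathrm{CV}(d_1)\le\tfrac14\|d-d_1\|^2.\tag{2.2}$$
Ties are broken by any fixed rule. Our first estimator is
$$\bar\alpha=(d_1+d_2)/2.\tag{2.3}$$

If $d_1=d_2$, then $\bar\alpha$ is one of the candidates, and we add a correction. Put
$$U_1=1_{[-1,1]},\qquad U_2=1_{[-m,m]},\qquad U_3=U_2\cdot\{K*(U_1-K*U_1)\},$$
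$$\psi=(K*U_3)\{U_1(K*U_2)-U_2(K*U_1)\}.$$
Fix $m\ge1$, depending only on $K$, such that $\int\psi>0$. Lemma 5.5 shows that this is possible.

For $h<\infty$ and a function $u$ supported in $I$, define
$$\bar u(y)=\frac{1_J(y)}{g_h(y)}\int K_h(t-y)g_h(t)u(t)\,dt,\qquad u^\circ=\bar u-u,$$
so that $\langle u,\widehat\alpha_h\rangle=\widehat A(\bar u)$. We also need the Greenwood-type covariance estimator
$$\widehat V(u,v)=\sum_{X_i\le\tau}W_i^2\,(u-\widehat r_u)(X_i)\,(v-\widehat r_v)(X_i).$$
Here $\widehat r_u=0$ for the hazard, and $\widehat r_u(t)=\widehat S(t)^{-1}\int_{(t,\tau]}u\,d\widehat F$ for the density, with $0/0=0$.

Let $I_h=\{x:[x-mh,x+mh]\subset I\}$. For $x\in I_h$ put $u_j=U_j((\cdot-x)/h)$ and
$$B_j=\widehat A(u_j^\circ)\widehat A(u_3^\circ)+\widehat V(u_j,u_3^\circ),\qquad
\Phi_{h,x}=B_1u_2-B_2u_1+\{\widehat V(u_1,u_2^\circ)-\widehat V(u_2,u_1^\circ)\}u_3 .$$
Set $\Phi_h=\int_{I_h}\Phi_{h,x}\,dx$. Let $\mathcal H_0$ be the set of finite $h\in\mathcal H$ whose guide is non-random. Our second estimator is
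$$\widetilde\alpha=\begin{cases}\widehat\alpha_h-n^{-5}\Phi_h&\text{if both selections return the same }h\in\mathcal H_0,\\ \bar\alpha&\text{otherwise.}\end{cases}\tag{2.4}$$
Given the candidates, neither estimator requires a tuning constant.

## 3 Main results

Fix $\rho\in(0,1)$.

**Assumption 3.1.**

(A.1) *$K$ is even, $\int K=1$, and $(1+|u|)^3|K(u)|$ is bounded.*

(A.2) *$\mathcal H$ is a nonempty subset of $[(\log n)^2/n,\infty]$, and the numbers $h^{-1/2}$, $h\in\mathcal H\cup\{\infty\}$, are at least $s$ apart.*

(A.3) *$(F,G)$ belongs to the class $\mathcal P_\rho$ defined by $f\le1/\rho$ on $J$, $P(T\in I)\ge\rho$ and $P(X>\tau)\ge\rho$.*

(A.4) *On $J$, every guide takes values in $[\rho,1/\rho]$ and has Lipschitz constant at most $1/\rho$.*

The positive constants $c,C,c_0,C_0,n_0$ depend only on $K,I,J,\rho$, and on the exponents $\gamma,\beta$ where these occur. All results hold for both the density and the hazard.

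### 3.1 Bandwidth selection with fixed guides

**Theorem 3.1.** *Suppose Assumption 3.1 holds, the guides are non-random, $s\ge C_0$ and $n\ge n_0$. Then*
$$\mathrm{MISE}(\bar\alpha)\le\min_{h\in\mathcal H}\mathrm{MISE}(\widehat\alpha_h)+n^{-1}e^{-cs^2}+n^{-10}.$$

The bound does not involve the number of bandwidths, which may be nearly $\sqrt n$.

### 3.2 Estimated guides and strict domination

**Assumption 3.2.** *The guides are arbitrary measurable functions of the whole sample, with values in a non-random set of at most $n^\gamma$ functions.*

The next theorem is our main positive result. The minima are inside the expectations, so the competing bandwidth may depend on both the sample and the true curve.

**Theorem 3.2.** *Suppose Assumptions 3.1 and 3.2 hold, $s\ge C_0\sqrt{\log n}$ and $n\ge n_0$.*

1. *With probability at least $1-n^{-10}$, $\ \mathrm{ISE}(\bar\alpha)\le\min_{h\in\mathcal H}\mathrm{ISE}(\widehat\alpha_h)$.*
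2. *$\mathrm{MISE}(\widetilde\alpha)\le E\min_{h\in\mathcal H}\mathrm{ISE}(\widehat\alpha_h)+n^{-3}$.*
3. *If $\mathcal H_0$ is nonempty, then*
$$\mathrm{MISE}(\widetilde\alpha)\le E\min_{h\in\mathcal H_0}\mathrm{ISE}(\widehat\alpha_h)-n^{-8}.$$

**Remark 3.1.** Let $\{\alpha_\theta\}$ be a parametric family satisfying (A.4), with $\theta$ in a compact Euclidean set and $\theta\mapsto\alpha_\theta$ Lipschitz into $L^2(I)$. Rounding any estimator $\widehat\theta$ to an $n^{-3}$-net ensures Assumption 3.2 and changes the loss of $\alpha_{\widehat\theta}$ by $O(n^{-3})$. Use the rounded fit at $h=\infty$ and at every second finite bandwidth, and constant guides at the others. Then $\widetilde\alpha$ has three properties throughout $\mathcal P_\rho$:

- It strictly dominates the best of the TK candidates in hindsight.
- It is within $n^{-3}$ of the best of the PGK candidates in hindsight.
- It satisfies $\mathrm{MISE}(\widetilde\alpha)\le\mathrm{MISE}(\alpha_{\widehat\theta})+O(n^{-3})$.

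In particular, it inherits the efficiency of maximum likelihood when the guide is correct.

### 3.3 Optimality and the role of the kernel

In this subsection the guides at finite bandwidths are constant. Let $\kappa(\omega)=\int K(u)\cos(\omega u)\,du$.

**Assumption 3.3.** *$K$ is an even, absolutely continuous probability density, $e^{|u|}\{K(u)+|K'(u)|\}$ is essentially bounded, and $\kappa\ge0$.*

The Gaussian, Laplace and triangular kernels qualify.

**Theorem 3.3.** *Suppose Assumption 3.3 holds. Take $J=[0,1]$, $I=[1/4,3/4]$, $\rho\le1/40$ and $0<\beta<1/6$. Let $n\ge n_0$ and $n^{-1/3+\beta}\le h\le n^{-\beta}$, and let $d$ be any estimator.*

1. *$\sup_{\mathcal P_\rho}\{\mathrm{MISE}(d)-\mathrm{MISE}(\widehat\alpha_h)\}\ge-Cn^{-1-2\beta}$.*
2. *If $h'^{-1/2}=h^{-1/2}+s$ with $C_0\le s\le c_0\sqrt{\log n}$, then*
$$\sup_{\mathcal P_\rho}\big[\mathrm{MISE}(d)-\min\{\mathrm{MISE}(\widehat\alpha_h),\mathrm{MISE}(\widehat\alpha_{h'})\}\big]\ge n^{-1}e^{-Cs^2}.$$

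By part 1, a uniform gain is necessarily $o(1/n)$. By part 2, two bandwidths suffice to obstruct domination. Now let $\mathcal H_s=\{(js)^{-2}:j\ge1\}\cap[(\log n)^2/n,\infty)$, assumed nonempty, and define
$$\mathcal R_n(s)=\inf_d\sup_{\mathcal P_\rho}\Big\{\mathrm{MISE}(d)-\min_{h\in\mathcal H_s}\mathrm{MISE}(\widehat\alpha_h)\Big\}.$$
Theorems 3.1 and 3.2, and Theorem 3.3 applied to two neighbours near $n^{-1/5}$, give the following.

**Corollary 3.1.** *For $K,I,J,\rho$ as in Theorem 3.3 and $n\ge n_0$,*
$$e^{-Cs^2}\le n\mathcal R_n(s)\le e^{-cs^2}\quad\text{if }C_0\le s\le c_0\sqrt{\log n},\qquad\mathcal R_n(s)\le-n^{-8}\quad\text{if }s\ge C_0\sqrt{\log n}.$$

The sign condition on $\kappa$ matters. For complete data, Cline (1988) showed that a kernel whose transform leaves $[0,1]$ can be improved by another kernel. A local version of his idea removes the grid altogether.

**Theorem 3.4.** *Suppose (A.1) and (A.3) hold, $K$ has compact support and bounded variation, and $\kappa(\omega)\notin[0,1]$ for some $\omega$. Let $g_\infty$ satisfy (A.4) and Assumption 3.2. For $n\ge n_0$ there is an estimator $d$, depending on $\rho$ but not on $(F,G)$, such that*
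$$\mathrm{MISE}(d)\le E\inf_h\mathrm{ISE}(\widehat\alpha_h)-\frac{\log n}{n},\qquad\mathrm{MISE}(d)\le\mathrm{MISE}(g_\infty)+n^{-3}.$$
*The infimum is over the whole interval $(\log n)^2/n\le h\le1/(C_0\log n)$.*

Consider a compactly supported, even, Lipschitz probability kernel and the class in Theorem 3.3. The best bandwidth in this interval can then be uniformly beaten, for large $n$, if and only if $\kappa$ takes a negative value. The Epanechnikov kernel is such a case.

## 4 Conclusion

A parametric guide can be used under censoring with no loss at all against the best traditional estimator on a grid of spacing $C_0\sqrt{\log n}$. For the kernels of Assumption 3.3 this order of spacing cannot be reduced. On finer grids the unavoidable loss decays like a Gaussian function of the spacing.

The results concern integrated error on a compact interval. At a single point, superefficiency has a price (Brown and Low, 1996). Strict domination is proved against non-random guides, including the TK estimator, while a term $n^{-3}$ remains against estimated guides. Our hazard estimator smooths $\widehat\Lambda$, and we do not treat the ratio estimator of Talamakrouni *et al.* (2016). The constants, including $n_0$, have not been optimized. The correction (2.4) settles the sign of the risk difference and is too small to matter numerically, so $\bar\alpha$ is the version to compute.

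## 5 Appendix

Throughout, $L=\log n$ and $n$ is large. Functions on $I$ are extended by zero, and $\|\cdot\|$ also denotes the norm of $L^2(J)$. Put $\|u\|_A^2=\int_0^\tau u^2\,dA$. We have $\alpha\le C$ on $J$ and $dA\le d\Lambda\le dA/\rho$ on $[0,\tau]$. Since $\widehat A([0,\tau])\le1+L$, every candidate satisfies $\mathrm{ISE}\le Cn$.

Let $N(t)=\sum_i\delta_i1\{X_i\le t\}$ and $Y(t)=\sum_i1\{X_i\ge t\}$. Then $M=N-\int Y\,d\Lambda$ is a martingale (Andersen *et al.*, 1993), and almost surely $N$ has unit jumps. The event $\Omega_0=\{Y(\tau)\ge\rho n/2\}$ has probability at least $1-e^{-cn}$.

When $Y(t)\ge\rho n/2$, put $R(t)=\widehat S(t-)/Y(t)$ for the density and $R(t)=1/Y(t)$ for the hazard. Otherwise put $R(t)=0$. Then $R$ is predictable and $R\le C/n$. On $\Omega_0$ we also have $R\ge1/n$, because $\widehat S(t-)\ge Y(t)/n$. Define $d\mu=R\,dM$ and $\nu=\widehat A-A$. On $\Omega_0$,
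$$d\widehat A=R\,dN,\qquad d\nu=d\mu+b(t)\,dt,$$
where $b=0$ for the hazard and $b(t)=\{\widehat S(t-)-S(t)\}\lambda(t)$ for the density.

Let $u$ be predictable with $|u|\le1$. For real $x$, the process
$$\exp\Big\{x\int_0^tu\,d\mu-\int_0^t(e^{xuR}-1-xuR)Y\,d\Lambda\Big\}$$
is a nonnegative local martingale. Let $0<\theta\le1$, $p>0$ and $\varepsilon=\sqrt{p/n}$. Take $x=\pm c\theta n$, use $e^v-1-v\le v^2$ for $|v|\le1$, and apply the maximal inequality. With probability at least $1-2e^{-p}$,
$$\sup_{t\le\tau}\Big|\int_0^tu\,d\mu\Big|\le\theta\|u\|_A^2+C\varepsilon^2/\theta.\tag{5.1}$$
For bounded non-random $u$, scaling and optimizing over $\theta$ give
$$\sup_{t\le\tau}\Big|\int_0^tu\,d\mu\Big|\le C(\varepsilon\|u\|_A+\varepsilon^2\|u\|_\infty).\tag{5.2}$$

For $1\le p\le2L^{3/2}$, we say that a statement holds *at level $p$* if it fails with probability at most $Ce^{-p}$. For the density, $\widehat S(t)/S(t)-1=-\int_0^td\mu/S$ on $\Omega_0$. Hence, at level $p$,
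$$|b|\le C\varepsilon\alpha\quad\text{on }[0,\tau].\tag{5.3}$$
Finally, binomial tail bounds on cells of length $L^2/n$ show that, with probability at least $1-e^{-cL^2}$,
$$\widehat A(Q\cap J)\le C|Q|\quad\text{for all intervals }Q\text{ of length }|Q|\ge L^2/n.\tag{5.4}$$

Let $\mathcal K$ be the class of measurable $k$ on $J\times J$ with
$$|k|\le n/L^2,\qquad\sup_t\int|k(t,y)|\,dy\le1,\qquad\sup_y\int|k(t,y)|\,dt\le1.$$
By Schur's test these kernels are contractions of $L^2(J)$. Write $(k\mu)(t)=\int_Jk(t,y)\,d\mu(y)$, $k^\top(t,y)=k(y,t)$ and $\sigma(k)^2=\iint k(t,y)^2\,dt\,dA(y)$.

**Lemma 5.1.** *Let $k\in C\mathcal K$ be non-random, $\sigma=\sigma(k)$, $0<\theta\le1$ and $1\le p\le L^{3/2}$. At level $p$,*
$$c\sigma^2/n-C\varepsilon^2\le\|k\mu\|^2\le C(\sigma^2/n+\varepsilon^2),\qquad\|k^\top\mu\|_A^2\le C(\sigma^2/n+\varepsilon^2),$$
$$\Big|\iint_{t\ne y}k\,d\mu\,d\mu\Big|\le\theta\sigma^2/n+C\varepsilon^2/\theta.$$

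*Proof.* By scaling, assume $k\in\mathcal K$.

First let $k$ be triangular, meaning that $k(t,y)=0$ for $y\ge t$. Then $u=k\mu$ is predictable and $|u|\le Cn$. By (5.2), $P(|u(t)|>1)\le2e^{-cL^2}$ for each $t$. Therefore
$$E\int|u|1\{|u|>1\}R\,(dN+Y\,d\Lambda)\le Cne^{-cL^2}.$$
Apply Markov's inequality to this integral and (5.1) to $u1\{|u|\le1\}$. At any level $p\le2L^{3/2}$ we obtain
$$\Big|\int(k\mu)\,d\mu\Big|\le\theta\|k\mu\|_A^2+C\varepsilon^2/\theta.\tag{5.5}$$

For general $k\in\mathcal K$, put
$$v(y)=\int k(t,y)^2\,dt,\qquad k^\sharp(t,y)=1\{y<t\}\int k(x,t)k(x,y)\,dx.$$
Then $k^\sharp\in\mathcal K$ is triangular, and the contraction property gives $\sigma(k^\sharp)\le\sigma$. Expanding the square,
$$\|k\mu\|^2=\int vR^2\,dN+2\int(k^\sharp\mu)\,d\mu.\tag{5.6}$$
We have $0\le v\le n/L^2$ and $\int v\,dA=\sigma^2$, so (5.2) gives $|\int v\,d\mu|\le C(\sigma\sqrt p/L+p/L^2)$. Since $R\,dN=d\mu+RY\,d\Lambda$, the first term of (5.6) lies between $(c\sigma^2-1)/n$ and $C(\sigma^2+1)/n$ at level $p$. Thus (5.5), with a small fixed $\theta$, yields
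$$\|k\mu\|^2\le C(\sigma^2+p)/n+\tfrac12\|k^\sharp\mu\|^2.$$
Apply this to the $j$th iterate of $k\mapsto k^\sharp$ at level $p+j$, for $0\le j\le4\log_2n$. The failure probabilities sum to $O(e^{-p})$, and every kernel in $\mathcal K$ satisfies $\|k\mu\|^2\le Cn^2$. This proves the upper bound. The lower bound follows from (5.6), from (5.5) with small $\theta$, and from the upper bound for $k^\sharp$.

Now let $\ell$ be $k$, $k^\top$, or the restriction of either to $y<t$. The kernel $\sqrt{\alpha(t)}\,\ell(t,y)$ lies in $C\mathcal K$, and its $\sigma$-value is at most $C\sigma$. Hence $\|\ell\mu\|_A^2\le C(\sigma^2/n+\varepsilon^2)$. This gives the bound for $k^\top$. Applying (5.5) to the two triangular restrictions gives the last assertion. □

Put $\xi(d)=\mathrm{CV}(d)-\mathrm{ISE}(d)$.

**Lemma 5.2.** *Let $d,d'$ be candidates with non-random ingredients $|d_0|,|d_0'|\le C$ and $k,k'\in C\mathcal K$. Let $\sigma=\sigma(k-k')$ and $z\ge0$. Outside an event of probability at most $C\exp\{-\min(c\sigma^2+z,L^{3/2})\}$,*
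$$|\xi(d)-\xi(d')|\le\|d-d'\|^2/50+Cz/n,\qquad\|d-d'\|^2\ge(c\sigma^2-Cz)/n.$$

*Proof.* Put $\ell=k-k'$ and $D=d_0-d_0'+\ell A$. Then $D$ is bounded and non-random, and $d-d'=D+\ell\nu$. Since $A$ is continuous,
$$\xi(d)-\xi(d')=-2\int D\,d\nu-2\iint_{t\ne y}\ell\,d\nu\,d\nu.$$
Let $Q=\|D\|^2+\sigma^2/n$ and work at level $p$. By (5.2) and (5.3), the first integral is $O(\varepsilon\|D\|+\varepsilon^2)$. In the second, the terms containing $b$ are at most $C\varepsilon(\|\ell\mu\|_A+\|\ell^\top\mu\|_A+\varepsilon)$. Lemma 5.1 therefore gives
$$|\xi(d)-\xi(d')|\le C\theta Q+C\varepsilon^2/\theta.$$
Also $\|\ell b\|\le C\varepsilon$ and $|\langle D,\ell\mu\rangle|=|\int(\ell^\top D)\,d\mu|\le C(\varepsilon\|D\|+\varepsilon^2)$. By the lower bound in Lemma 5.1,
$$\|d-d'\|^2\ge cQ-C\varepsilon^2.$$
Take $p=\min(c_1\sigma^2+z,L^{3/2})$, so that $\varepsilon^2\le c_1Q+z/n$. The case $p<1$ is trivial. Choosing first $\theta$ and then $c_1$ small proves the lemma. □

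**Lemma 5.3.** *Suppose that a candidate $d_*$ satisfies $|\xi(d)-\xi(d_*)|\le\|d-d_*\|^2/50+x$ for all candidates $d$. Then, with $\Delta=\max(\|d_1-d_2\|,\|d_1-d_*\|)$,*
$$\mathrm{ISE}(\bar\alpha)\le\mathrm{ISE}(d_*)-\Delta^2/14+x.$$

*Proof.* The parallelogram law and the hypothesis show that $\mathrm{ISE}(\bar\alpha)-\mathrm{ISE}(d_*)$ is at most
$$\tfrac12\{\mathrm{CV}(d_2)-\mathrm{CV}(d_1)\}-\tfrac14\|d_1-d_2\|^2-\{\mathrm{CV}(d_*)-\mathrm{CV}(d_1)\}+\frac{\Delta^2+(2\Delta)^2}{100}+x.$$
By (2.2), the first two terms sum to at most $-\|d_1-d_2\|^2/8$. The third is nonpositive. If $\|d_1-d_*\|>\|d_1-d_2\|$, then $d_*$ violates (2.2), and the third term is at most $-\Delta^2/4$. In both cases the first three terms sum to at most $-\Delta^2/8$. Finally, $1/8-1/20>1/14$. □

**Proof of Theorem 3.1.** Take $h<h'$ in $\mathcal H$, with kernels $k,k'$, and set $K_\infty=0$. For $y\in I$, the interval $I-y$ contains $[0,a]$ or $[-a,0]$, where $a=|I|/2$. The triangle inequality gives
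$$\|K_h-K_{h'}\|_{L^2[0,a]}\ge(h^{-1/2}-h'^{-1/2})\|K\|_{L^2[0,a/h]}.$$
The last norm is bounded below because $h\le s^{-2}$. Since $|g(t)/g(y)-1|\le C|t-y|$, inserting the guides changes the $L^2$ norm in $t$ by at most $C$. As $A(I)\ge\rho$, we obtain for $s\ge C_0$
$$\sigma(k-k')\ge c\,(h^{-1/2}-h'^{-1/2}).\tag{5.7}$$

Let $d_*$ be the candidate of smallest MISE. Its $j$th neighbour on either side has $\sigma\ge cjs$. Lemmas 5.2 and 5.3 and a union bound give, for all $z\ge0$,
$$P\{\mathrm{ISE}(\bar\alpha)>\mathrm{ISE}(d_*)+Cz/n\}\le Ce^{-z}\sum_{j\ge1}e^{-cj^2s^2}+Cne^{-L^{3/2}}.$$
Integrate over $z$, using $\mathrm{ISE}(\bar\alpha)\le Cn$. The constant in front of $e^{-cs^2}$ is absorbed by reducing $c$ and increasing $C_0$. □

We next study the correction. For bounded $u$ supported in $J$, put $r_u=0$ for the hazard and $r_u(t)=S(t)^{-1}\int_t^\tau u\,dF$ for the density. Define
$$\tilde u=u-r_u,\qquad m_u(t)=\int_0^t\tilde u\,d\mu,\qquad m_u=m_u(\tau),\qquad V(u,v)=E\,m_um_v.$$
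On $\Omega_0$,
$$\widehat A(u)-A(u)=m_u.\tag{5.8}$$
This is immediate for the hazard. For the density, $dr_u=(r_u-u)\,d\Lambda$, so the process $\int_0^tu\,d\widehat F+\widehat S(t)r_u(t)$ has differential $\tilde u\,d\mu$. This proves (5.8), and also
$$\widehat r_u(t)-r_u(t)=\{m_u-m_u(t)\}/\widehat S(t).\tag{5.9}$$
Define the measure $d\Gamma=E(R^3Y)\,d\Lambda$. It satisfies $cn^{-2}\,d\Lambda\le d\Gamma\le Cn^{-2}\,d\Lambda$ on $[0,\tau]$.

**Lemma 5.4.** *Let $1/n\le h\le1$. Let $u,v,w$ be non-random, supported in $J$, bounded by $C$, and of $L^1$ norm at most $Ch$. Then*
$$E\widehat V(u,v)=V(u,v)+O(hn^{-2}).$$
*Moreover, both $E\,m_um_vm_w$ and $E\,\widehat V(u,v)m_w$ equal $\int uvw\,d\Gamma+O(h^{3/2}n^{-2})$.*

*Proof.* All variables are bounded by powers of $n$, so changes on $\Omega_0^c$ are negligible. We have $|r_u|\le Ch$ and $\int_0^\tau|\tilde u|\,d\Lambda\le Ch$. In particular,
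$$\int\tilde u\tilde v\tilde w\,d\Gamma=\int uvw\,d\Gamma+O(h^2n^{-2}).$$
By (5.2), $\sup_t|m_u(t)|$ has $L^4(P)$ norm $O(\sqrt{h/n})$. Both $\widehat S(t-)$ and $Y(t)/n$ are within $O(n^{-1/2})$ of constants in $L^2(P)$, so $R^2Y(t)$ has standard deviation $O(n^{-3/2})$. Since $m_w$ is centred, the Cauchy–Schwarz inequality gives
$$\int|\tilde u\tilde v|\,\big|E\{m_w(t-)R^2Y(t)\}\big|\,d\Lambda(t)=O(h^{3/2}n^{-2}).\tag{5.10}$$
By the product rule, $m_um_vm_w$ is the sum of a centred martingale term, the term $\int\tilde u\tilde v\tilde wR^3\,dN$, and three terms of the form $\int m_w(t-)\tilde u\tilde vR^2\,dN$. Taking expectations and using (5.10) proves the claim about $E\,m_um_vm_w$.

Next let $V^*=\int\tilde u\tilde vR^2\,dN$, so that $EV^*=V(u,v)$. Splitting $dN=dM+Y\,d\Lambda$ and using (5.10),
$$E\,V^*m_w=\int\tilde u\tilde v\tilde w\,d\Gamma+O(h^{3/2}n^{-2}).$$
For the hazard, $\widehat V=V^*$ on $\Omega_0$, and the proof is complete.

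For the density, let $\eta_u(t)$ be the right side of (5.9) when $Y(t)\ge\rho n/2$, and zero otherwise. In the former case $\widehat S(t)\ge(Y(t)-1)/n\ge\rho/4$. On $\Omega_0$,
$$\widehat V(u,v)-V^*=-\int(\tilde u\eta_v+\tilde v\eta_u)R^2\,dN+\int\eta_u\eta_vR^2\,dN.$$
The first integral has mean zero, by optional sampling at the successive jump times of $N$. Its $L^2(P)$ norm is $O((h/n)^{3/2})$, because $\int|\tilde u|R^2\,dN$ has $L^4(P)$ norm $O(h/n)$. The second integral has $L^2(P)$ norm $O(hn^{-2})$. The remaining claims follow by the Cauchy–Schwarz inequality. □

**Lemma 5.5.** *For large $m$, $\int\psi>0$. Under the conditions of Theorem 3.2, $E\langle\Phi_h,\widehat\alpha_h-\alpha\rangle\ge n^{-3}$ for every $h\in\mathcal H_0$.*

*Proof.* As $m\to\infty$, dominated convergence and the symmetry of $K$ give
$$\int\psi\to\int\{K*(U_1-K*U_1)\}^2.$$
The function $\kappa$ is continuous, equals one at zero and vanishes at infinity. Hence $\kappa(1-\kappa)\ne0$ on an open set. The Fourier transform of $U_1$ is nonzero almost everywhere, so the limit is positive.

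Fix $x\in I_h$. Lemma 5.4 applies to all the functions $u_j,\bar u_j,u_j^\circ$. Put $a_j=A(u_j^\circ)=O(h)$. On $\Omega_0$, by (5.8),
$$Z_j:=\langle u_j,\widehat\alpha_h-\alpha\rangle=a_j+m_{\bar u_j},\qquad\widehat A(u_j^\circ)=a_j+m_{u_j^\circ}.$$
Thus $\langle\Phi_{h,x},\widehat\alpha_h-\alpha\rangle=P_1+P_2$, where
$$P_1=\{Z_2\widehat A(u_1^\circ)-Z_1\widehat A(u_2^\circ)\}\widehat A(u_3^\circ),$$
$$P_2=Z_2\widehat V(u_1,u_3^\circ)-Z_1\widehat V(u_2,u_3^\circ)+Z_3\{\widehat V(u_1,u_2^\circ)-\widehat V(u_2,u_1^\circ)\}.$$
Put $w=u_1\bar u_2-u_2\bar u_1$ and
$$H=a_1V(u_2,u_3^\circ)-a_2V(u_1,u_3^\circ)+a_3\{V(u_2,u_1^\circ)-V(u_1,u_2^\circ)\}.$$
Note that $\bar u_2u_1^\circ-\bar u_1u_2^\circ=-w$ and $u_1u_2^\circ-u_2u_1^\circ=w$. Expanding and applying Lemma 5.4 gives, up to errors $O(h^{3/2}n^{-2})$,
$$EP_1=H-\int u_3^\circ w\,d\Gamma,\qquad EP_2=-H+\int(u_3^\circ+\bar u_3)w\,d\Gamma.$$
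The terms containing the unknown biases $a_j$ cancel, and the sum is $\int\bar u_3w\,d\Gamma$.

By (A.1) and (A.4), $(\bar u_3w)(y)=\psi((y-x)/h)+O(h)$ for $|y-x|\le mh$. Both functions vanish elsewhere. Integrating over $x\in I_h$ gives
$$E\langle\Phi_h,\widehat\alpha_h-\alpha\rangle=h\,\Gamma(I)\int\psi+O(h^{3/2}n^{-2}).$$
Since $\Gamma(I)\ge cn^{-2}$ and $L^2/n\le h\le1/(C_0^2L)$, this is at least $n^{-3}$ for large $n$. □

**Proof of Theorem 3.2.** Apply Lemma 5.2, with $z=0$, and (5.7) to every pair of distinct bandwidths and every pair of possible guides. There are $O(n^{1+2\gamma})$ cases. For large $C_0$, all the conclusions hold, together with $\Omega_0$ and (5.4), on an event $\Omega$ of probability at least $1-n^{-10}$. On $\Omega$, Lemma 5.3 gives for every $h\in\mathcal H$:
$$\text{either}\quad d_1=d_2=\widehat\alpha_h\qquad\text{or}\qquad\mathrm{ISE}(\bar\alpha)\le\mathrm{ISE}(\widehat\alpha_h)-cL/n.\tag{5.11}$$
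This proves part 1.

Put $T_h=\langle\Phi_h,\widehat\alpha_h-\alpha\rangle$. We always have $|\Phi_h|\le CL^2$ and $\int_I|\widehat\alpha_h|\le CL$, so $|T_h|\le n$ and $\|\Phi_h\|^2\le n$. The correction therefore changes the loss by $O(n^{-4})$, and part 2 follows from part 1.

For part 3, let $E_h$ be the event that both selections return $h$. Put $E_*=\bigcup_{h\in\mathcal H_0}E_h$ and $q=P(\Omega\setminus E_*)$. By (5.11),
$$\mathrm{MISE}(\bar\alpha)\le E\min_{\mathcal H_0}\mathrm{ISE}(\widehat\alpha_h)-q/n+Cn^{-9}.\tag{5.12}$$
We show that when $q$ is small, one fixed bandwidth is nearly always selected.

Consider two samples in $\Omega$ that differ in one observation. At their common event times in $[0,\tau]$, the jumps of $\widehat\Lambda$ differ by $O(n^{-2})$. There are at most two other jumps, each $O(1/n)$. Hence the two versions of $\widehat S$ differ by $O(1/n)$, and those of $\widehat A$ differ by $O(1/n)$ in total variation. For $h\in\mathcal H_0$, the two versions of $\widehat\alpha_h$ then differ by $O(1/n)$ in $L^1$, and both are bounded by (5.4). Their losses therefore differ by $O(1/n)$. The margin in (5.11) is $cL/n$, so the two samples cannot lie in $E_h$ and $E_{h'}$ for distinct $h,h'\in\mathcal H_0$.

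Now take two independent samples, and turn the first into the second one observation at a time. The $n+1$ samples so obtained have the same law. With probability at least $1-(n+1)(q+n^{-10})$, all of them lie in $\Omega\cap E_*$, and hence in the same $E_h$. This number is thus a lower bound for $\sum_{h\in\mathcal H_0}P(E_h)^2$. Consequently some non-random $h_*\in\mathcal H_0$ satisfies $P(E_{h_*}^c)\le(n+1)(q+n^{-10})$. By Lemma 5.5,
$$\sum_{h\in\mathcal H_0}E(T_h1_{E_h})\ge ET_{h_*}-2nP(E_{h_*}^c)\ge n^{-3}-4n^2(q+n^{-10}).$$
Together with (2.4) and (5.12), this yields
$$\mathrm{MISE}(\widetilde\alpha)-E\min_{\mathcal H_0}\mathrm{ISE}(\widehat\alpha_h)\le-\frac qn+\frac{8q}{n^3}-2n^{-8}+Cn^{-9}\le-n^{-8}.\qquad\square$$

**Proof of Theorem 3.3.** We construct a prior under which $\widehat\alpha_h$ is almost the posterior mean. The correspondence between kernels and prior covariances goes back to Whittle (1958).

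*Step 1: the prior.* Let $e_j$, $j\in\mathbb Z$, be the real trigonometric orthonormal basis of $L^2[0,1]$, where $e_j$ has frequency $|j|$. Put $\omega_j=2\pi|j|h$ and $\kappa_j=\kappa(\omega_j)$. Note that $1-\kappa(\omega)\asymp\min(\omega^2,1)$.

The periodization $P_h$ of $K_h$ is continuous with nonnegative Fourier coefficients. Hence $P_h(t-y)=\sum_j\kappa_je_j(t)e_j(y)$, with absolute convergence. On $I\times J$ it differs from $K_h(t-y)$ by $O(e^{-c/h})$. Convolutions with $P_h$ are periodic. For independent standard normal variables $\zeta_j$, define
$$Z=\sum_j\sqrt{v_j}\,\zeta_je_j,\qquad v_0=\frac1{nh^2},\qquad v_j=\frac{\kappa_j}{2n(1-\kappa_j)}\quad(j\ne0).$$
For $j\neq0$ we have $v_j\le C/(nh^2j^2)+C\kappa_j/n$, and $P_h$ has Lipschitz constant $O(h^{-2})$. It follows that
$$EZ(t)^2\le C/(nh^2),\qquad E\{Z(t)-Z(y)\}^2\le C|t-y|/(nh^2).$$
By Dudley's entropy bound and Gaussian concentration (Adler and Taylor, 2007, Theorems 1.3.3 and 2.1.1), $Z$ has a continuous version and
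$$P(\|Z\|_\infty>x)\le Ce^{-cnh^2x^2}.\tag{5.13}$$

Let $\chi$ be smooth with bounded derivative, $|\chi|\le1/8$, and $\chi(x)=x$ for $|x|\le1/16$. On $[0,1]$ put $\alpha=\alpha_0+\chi(Z)$, with the following choices.

- For the density, $\alpha_0=1/2$, the remaining mass is uniform on $(1,2]$, and $T^c=2$.
- For the hazard, $\alpha_0(t)=(2-t)/4$ and $\lambda=1$ beyond $1$. On $[0,1]$ we take $1-G(t)=2\alpha_0(t)\exp\int_0^t\alpha_0$, which decreases from one.

All these laws belong to $\mathcal P_{1/40}$. In the hazard case, $EY(t)=2n\lambda(t)\{1+O(\|Z\|_\infty)\}$ given $Z$.

*Step 2: the posterior mean.* Fix $t\in I$. Let $u=P_h(t-\cdot)/(2n)$ for the hazard and $u=\{P_h(t-\cdot)-1/2\}/(2n)$ for the density. Let $D_t$ be the derivative of the log-likelihood with respect to $Z$ in the direction $u$. With $u_j=\int_0^1ue_j$, define
$$H_t=\sum_{j:\,v_j>0}u_j\zeta_j/\sqrt{v_j}=(Z-P_h*Z)(t)+O(h/\sqrt n)\,\zeta_0.$$
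This Gaussian variable satisfies $\mathrm{Cov}(Z(y),H_t)=u(y)$. For fixed data, the likelihood and its derivative in the direction $u$ are bounded functions of $Z$. One-dimensional Gaussian integration by parts therefore gives
$$E(D_t-H_t\mid\text{data})=0.\tag{5.14}$$

Suppose that $\|Z\|_\infty<1/16$. Since $\alpha_0$ is linear and $K$ is even, the bias of $\widehat\alpha_h(t)$ given $Z$ is $(P_h*Z-Z)(t)$, up to an exponentially small term. For the density and the hazard respectively,
$$D_t=\sum_i\frac{P_h(t-X_i)1\{X_i\le1\}-1/2}{2nf(X_i)},\qquad D_t=\int_0^1\frac{P_h(t-y)}{2n\lambda(y)}\,dM(y).$$
Both are centred given $Z$. In the first case $2f=1+O(\|Z\|_\infty)$ on $[0,2]$. In the second, $2n\lambda R-1$ has conditional mean square $O(\|Z\|_\infty^2+1/n)$. A variance calculation shows that $D_t$ differs from $\widehat\alpha_h(t)-E\{\widehat\alpha_h(t)\mid Z\}$ by a term of conditional mean square $O\{(\|Z\|_\infty^2+1/n)/(nh)\}$.

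The event $\|Z\|_\infty\ge1/16$ is negligible by (5.13), since all variables have polynomially bounded fourth moments. Averaging over the prior gives, uniformly in $t\in I$,
$$E\{\widehat\alpha_h(t)-\alpha(t)-(D_t-H_t)\}^2\le C(n^{-2}h^{-3}+h^2/n)\le Cn^{-1-2\beta}.$$
By (5.14) and Jensen's inequality, the same bound holds for the mean squared distance from $\widehat\alpha_h(t)$ to the posterior mean. Write $E_\pi$ for the prior average. Every estimator $d$ then satisfies
$$E_\pi\mathrm{MISE}(d)\ge E_\pi\mathrm{MISE}(\widehat\alpha_h)-Cn^{-1-2\beta}.\tag{5.15}$$
This proves part 1.

*Step 3: the other bandwidth is sometimes better.* Put $\eta=h/h'-1\asymp s\sqrt h$, $\kappa_j'=\kappa(2\pi jh')$ and $\Delta_j=\kappa_j'-\kappa_j$. Differentiation in the bandwidth gives $|K_h-K_{h'}|(x)\le C\eta h^{-1}e^{-|x|/(2h)}$, and $|\Delta_j|\le C\eta\omega_j^2$ for $\omega_j\le1$. Using Parseval's identity for the remaining frequencies,
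$$\sum_{j\ne0}\Delta_j^2/(1-\kappa_j)\le C\eta^2/h\le Cs^2.\tag{5.16}$$

Assume $\|Z\|_\infty\le L/(\sqrt nh)$. Up to exponentially small terms, the conditional variance of $\widehat\alpha_h(t)$ is $n^{-1}\int_JK_h(t-y)^2\varphi(y)\,dy$, less $n^{-1}\{1/4+O(\|Z\|_\infty)\}$ in the density case. Here $\varphi=f$ or $\varphi=n\lambda E(R^2Y)$, and in both cases $\varphi=1/2+O(\|Z\|_\infty+n^{-1/2})$. The same formula holds for $h'$. Since $\int|K_h^2-K_{h'}^2|\le Cs/\sqrt h$ and $sL/\sqrt{nh^3}\to0$,
$$\mathrm{MISE}(\widehat\alpha_h)-\mathrm{MISE}(\widehat\alpha_{h'})=Q(Z)+o(1/n),$$
where
$$Q(Z)=\int_I\{(Z-P_h*Z)^2-(Z-P_{h'}*Z)^2\}+\frac{|I|}{2n}\sum_j(\kappa_j^2-\kappa_j'^2).$$

Because $\kappa$ has a negative second derivative at zero, there is a small fixed $\omega_*>0$ such that $\kappa_j\ge1/2$ and $\Delta_j\ge c\eta$ on $\mathcal B=\{j:\omega_*\le\omega_j\le2\omega_*\}$. This set has size of order $1/h$. Let $\pi'$ be the prior with variances $v_j'=v_j(1+B\eta1\{j\in\mathcal B\})$, where $B$ is a constant. By stationarity,
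$$E_{\pi'}Q=|I|\Big\{\frac{B\eta}n\sum_{j\in\mathcal B}\Delta_j\kappa_j-\sum_{j\ne0}\Delta_j^2\Big(v_j'+\frac1{2n}\Big)\Big\}\ge\frac{4s^2}n,$$
if $B$ is large. Here we used (5.16), and $v_j'\le2v_j$ for large $n$.

The random part of $Q$ is the $L^2(I)$ inner product of $(P_{h'}-P_h)*Z$ and $2Z-(P_h+P_{h'})*Z$. A quadratic form in standard normal variables has variance at most twice its squared Hilbert–Schmidt norm. Therefore
$$\mathrm{Var}_{\pi'}Q\le2\Big(\sum_j\Delta_j^2v_j'\Big)\sup_j(2-\kappa_j-\kappa_j')^2v_j'\le Cs^2/n^2.$$
The bound (5.13) also holds under $\pi'$. For $s\ge C_0$, Chebyshev's inequality shows that the event
$$\mathcal E=\{\mathrm{MISE}(\widehat\alpha_h)-\mathrm{MISE}(\widehat\alpha_{h'})\ge2/n\}$$
has $\pi'(\mathcal E)\ge1/2$.

The Kullback–Leibler divergence satisfies $\mathrm{KL}(\pi',\pi)\le C|\mathcal B|B^2\eta^2\le Cs^2$. By data processing, $\mathrm{KL}(\pi',\pi)\ge\pi'(\mathcal E)\log\{1/\pi(\mathcal E)\}-\log2$. Hence $\pi(\mathcal E)\ge e^{-Cs^2}$. By (5.15), the prior average of the excess risk in part 2 is at least
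$$2n^{-1}e^{-Cs^2}-Cn^{-1-2\beta}.$$
This is at least $n^{-1}e^{-Cs^2}$ when $s\le c_0\sqrt L$ and $c_0$ is small. □

**Proof of Theorem 3.4.** The set $\{\kappa(\kappa-1)>0\}$ is open, symmetric and nonempty. Take a nonzero real even $L^2$ function whose Fourier transform is supported there, approximate it in $L^2$, and rescale. This gives a bounded, even, compactly supported $H$ with $\int|H|\le1$ such that
$$H^{(1)}=H*K-H\quad\text{and}\quad H^{(2)}=H*K\quad\text{satisfy}\quad\int H^{(1)}H^{(2)}>0.$$
Obtain $I'$ by removing a length $\rho^2/4$ from each end of $I$, so that $A(I')\ge\rho/2$. For $y\in J$ put $k_i(t,y)=1_{I'}(t)H_h^{(i)}(t-y)$. For a small constant $\zeta>0$, define
$$\widehat\alpha_h^+=\widehat\alpha_h-\zeta H_h*(k_1\widehat A).$$
This is a candidate with kernel in $C\mathcal K$, and the added term is supported in $I$. With $D=k_1A$,
$$\mathrm{ISE}(\widehat\alpha_h^+)-\mathrm{ISE}(\widehat\alpha_h)\le-2\zeta\langle D+k_1\nu,D+k_2\nu\rangle+\zeta^2\|D+k_1\nu\|^2.$$

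Work at level $p=30L$, so that $\varepsilon^2\le30/(C_0nh)$. The diagonal part of $\langle k_1\mu,k_2\mu\rangle$ is $\int vR^2\,dN$, where $v(y)=\int k_1(t,y)k_2(t,y)\,dt$. Outside $O(h)$-neighbourhoods of the endpoints of $I'$, we have $v=h^{-1}1_{I'}\int H^{(1)}H^{(2)}$. Inside them $|v|\le C/h$. By (5.2)–(5.4), the diagonal part is at least $c/(nh)$.

By Lemma 5.1, the off-diagonal part is at most $C\theta/(nh)+C\varepsilon^2/\theta$ in absolute value. The cross terms containing $D$ or $b$ are at most $C\varepsilon\{\|D\|+(nh)^{-1/2}+\varepsilon\}$. Take $\theta$ small and then $C_0$ large. The inner product above is then at least $c\{\|D\|^2+1/(nh)\}$, while the squared norm is at most $C\{\|D\|^2+1/(nh)\}$. For small $\zeta$ it follows that
$$\mathrm{ISE}(\widehat\alpha_h^+)\le\mathrm{ISE}(\widehat\alpha_h)-c/(nh)\le\mathrm{ISE}(\widehat\alpha_h)-cC_0L/n.\tag{5.17}$$

Take a geometric grid of ratio $1+n^{-8}$ in the stated bandwidth interval. Bounded variation and compact support give $\int(K_h-K_{h'})^2\le Cn^{-8}/h$ when $|h'/h-1|\le n^{-8}$. So the minimum of $\mathrm{ISE}(\widehat\alpha_h)$ over the grid is within $O(n^{-3})$ of its infimum over the interval.

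Let $d$ be the rule (2.3) applied to $g_\infty$ and the candidates $\widehat\alpha_h^+$ on this grid. By Lemma 5.2, with $z$ a large multiple of $L$, and Lemma 5.3,
$$\mathrm{ISE}(d)\le\min_h\mathrm{ISE}(\widehat\alpha_h^+)+CL/n$$
with probability $1-O(n^{-10})$, where $C$ does not depend on $C_0$. Together with (5.17) and $\mathrm{ISE}(d)\le Cn$, this proves the first inequality for large $C_0$.

Finally, the kernel of $\widehat\alpha_h^+$ has $\sigma\ge(c-C\zeta)h^{-1/2}\ge c\sqrt{C_0L}$. Lemma 5.2 with $z=0$ and Lemma 5.3 with $d_*=g_\infty$ give $\mathrm{ISE}(d)\le\mathrm{ISE}(g_\infty)$ with probability $1-O(n^{-10})$. This proves the second inequality. □
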